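# A Short Convergence Proof for Oracle-Structured Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem for the oracle-structured minimization method of Shen, Ali, and Boyd, a variable metric bundle method with a line search. We prove it by comparing the slope of the line search function at two nearby points. The result is a single inequality, which shows at once that the tentative steps and the suboptimality tend to zero. The argument uses no subgradients, no subsequences, and no lower bound on the step size. It removes a restriction on the algorithm parameters, and from a feasible starting point it does not need a Lipschitz gradient. When the gradient is Lipschitz, the same inequality gives an $O(1/k)$ rate.

**Keywords** Composite convex optimization · Bundle methods · Variable metric · Line search

## 1 Introduction

Many convex objectives have two parts: a smooth one, known through its values and gradients, and another that can be handed to a convex solver. Shen, Ali, and Boyd [1] designed the *oracle-structured minimization method* (OSMM) for such objectives, and proved that it converges. Their proof follows subgradients of a bundle model along a subsequence of undamped steps, and rests on three appendices. Our aim is to reach the same conclusion directly.

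### 1.1 The problem

The objective is $h=f+g$ on $\mathbf R^n$, with optimal value $h^\star$. Norms are Euclidean.

**Assumptions.** We keep the standing assumptions of [1].

- The function $f$ is convex and differentiable on an open convex set $\Omega$, and is $+\infty$ elsewhere. The starting point $x^0$ lies in $\Omega$.
- The function $g:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is closed and convex.
- Every sublevel set of $h$ is compact, and $h^\star<\infty$.

So $h$ has a minimizer $x^\star$, which we fix. A differentiable convex function on an open convex set has a continuous gradient [2, Cor. 25.5.1], so $\nabla f$ is continuous on $\Omega$.

### 1.2 The convergence theorem

Assuming in addition that $\nabla f$ is Lipschitz, the theorem in [1, §3.1] asserts that the tentative steps $v^k$ of OSMM tend to zero, that $h(x^k)\to h^\star$, and that every cluster point of the iterates $x^k$ is optimal. The proof there has four ingredients:

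- a subgradient of $g$, recovered from the KKT conditions of the subproblem (§A.2);
- a positive lower bound on the step sizes (§A.3);
- the existence of infinitely many undamped steps, under an extra condition tying the algorithm parameters to the Lipschitz constant (§A.3);
- a bound on the error in the bundle subgradients, which uses the finiteness of the memory (§A.4).

**Contribution.** We give a proof that needs none of the four. It also proves more, since it allows any tight convex minorant, drops the condition on the parameters, and uses Lipschitz continuity only to handle an infeasible starting point. The individual devices are known, and we credit them in §2.4. What we add is a way of combining them into one estimate.

## 2 The method

This section recalls OSMM, keeping only the properties that the proof uses. We ignore the stopping criteria, so the sequence of iterates is infinite.

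### 2.1 The model

Iteration $k$ works with a point $x^k\in\Omega$, a symmetric matrix $B_k$, and a minorant $l_k$ of $f$.

**Assumptions on $B_k$.** There are constants $0<a\le b$ such that, for all $k$,
$$
aI\preceq B_k\preceq bI. \tag{1}
$$
In [1], $B_k=H_k+\lambda_kI$, where $0\preceq H_k\preceq CI$ by assumption, and $\lambda_k=\mu_k(\mathop{\bf Tr}H_k/n+\tau_{\min})$. Here $\tau_{\min}>0$, and $\mu_k$ is kept in an interval $[\mu_{\min},\mu_{\max}]$ of positive numbers. So (1) holds with $a=\mu_{\min}\tau_{\min}$ and $b=C+\mu_{\max}(C+\tau_{\min})$.

**Assumptions on $l_k$.** The function $l_k:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is closed and convex, with $l_k\le f$ and $l_k(x^k)=f(x^k)$. Such a function lies between $f$ and its tangent: for all $u$,
$$
f(x^k)+\nabla f(x^k)^Tu\;\le\; l_k(x^k+u)\;\le\; f(x^k+u). \tag{2}
$$
The first inequality is immediate for the default choice in [1], the maximum of the tangents at the last $M$ iterates. In general, convexity gives, for small $t>0$,
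$$
l_k(x^k+u)-l_k(x^k)\ge\frac{l_k(x^k)-l_k(x^k-tu)}{t}\ge\frac{f(x^k)-f(x^k-tu)}{t},
$$
and we let $t\to0$.

### 2.2 Tentative step

The tentative iterate is
$$
x^{k+1/2}=\mathop{\rm argmin}_x\Big(l_k(x)+g(x)+\tfrac12(x-x^k)^TB_k(x-x^k)\Big). \tag{3}
$$
The objective here is closed, strongly convex, and finite at $x^\star$. So the minimizer exists and is unique, and $g(x^{k+1/2})<\infty$. We write
$$
v^k=x^{k+1/2}-x^k,\qquad Q_k=\tfrac12(v^k)^TB_kv^k\ge\tfrac a2\|v^k\|^2 .
$$

### 2.3 Line search

The line search replaces $g$ by its chord, and works with
$$
\phi_k(t)=f(x^k+tv^k)+tg(x^{k+1/2})+(1-t)g(x^k),\qquad t\in[0,1].
$$
Given $\alpha,\beta\in(0,1)$, the step size $t_k$ is the first of $t=1,\beta,\beta^2,\ldots$ that passes the test
$$
\phi_k(t)\le h(x^k)-\alpha tQ_k. \tag{4}
$$
The next iterate is $x^{k+1}=x^k+t_kv^k$. The step is called undamped if $t_k=1$.

Suppose $h(x^k)<\infty$. Then $\phi_k$ is convex, and $\phi_k(t)\ge h(x^k+tv^k)$, with equality at $t=0$ and $t=1$. Whenever $x^k+tv^k\in\Omega$, its slope is
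$$
\phi_k'(t)=\nabla f(x^k+tv^k)^Tv^k+g(x^{k+1/2})-g(x^k). \tag{5}
$$

### 2.4 Related work

The proof in [1] is the only earlier one we know for OSMM itself, but closely related methods have been analyzed in two ways.

The first assumes a Lipschitz gradient, bounds the step size from below with the descent lemma, and then solves a recursion for the suboptimality. Lee and Wright [3] do this for variable metric methods without a bundle. From this line of work we borrow the device of testing the subproblem at a point between $x^k$ and $x^\star$, which appears in Nesterov [4], and the standard recursion in §3.2. Nesterov and Florea [5] analyze bundle models of smooth functions, and the idea of using such a model only through (2) is also theirs.

The second avoids Lipschitz constants by examining the last step size that the line search rejected. This idea is classical [6, §1.2], and we borrow it too. Analyses of composite problems without Lipschitz constants include those of Tseng and Yun [7], Bonettini et al. [8], Salzo [9], and, for general convex models, Ochs, Fadili, and Brox [10]. The closest to ours are [8, Prop. 4.1 and Thm. 4.1] and [10, Prop. 20 and Thm. 22]. Both show that the decrease predicted by the model is bounded, argue by contradiction along a subsequence that it vanishes, and then pass to stationarity in a separate step. Their line searches require a fraction of the predicted decrease, while (4) requires only a fraction of $Q_k$, so their theorems do not apply to OSMM as stated.

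We use convexity of $\phi_k$ to cover damped and undamped steps with one slope bound. This takes the place of the step size bound and the recursion in the first approach, and of the subsequence arguments in the second.

## 3 Convergence

We first prove the theorem, then read off a rate, and end with a small example.

### 3.1 Convergence of steps and objective values

We prove the following, under the assumptions of §1.1 and §2.1.

*Suppose that $\nabla f$ is Lipschitz on $\Omega$, or that $h(x^0)<\infty$. Then every line search terminates, $v^k\to0$, $h(x^k)\to h^\star$, and every cluster point of $(x^k)$ minimizes $h$.*

If $\nabla f$ is Lipschitz and $h(x^0)=\infty$, then $h(x^1)<\infty$ (see §A.1), and we start counting from $x^1$. So we can assume $h(x^0)<\infty$.

Let $S=\{x\mid h(x)\le h(x^0)\}$, a compact subset of $\Omega$, and let $D$ be its diameter. We denote the suboptimality and the decrease by
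$$
e_k=h(x^k)-h^\star,\qquad \delta_k=h(x^k)-h(x^{k+1}),
$$
and fix a number $R>\max\{e_0,\,bD^2\}$.

**The slope at zero.** Suppose $x^k\in S$, and let $y=x^k+\theta(x^\star-x^k)$, where $\theta=e_k/R\in[0,1]$. Then
$$
\begin{aligned}
h(x^k)+\phi_k'(0)+Q_k
&\le l_k(x^{k+1/2})+g(x^{k+1/2})+Q_k\\
&\le h(y)+\tfrac12(y-x^k)^TB_k(y-x^k)\\
&\le h(x^k)-\theta e_k+\theta^2R/2 .
\end{aligned}
$$
The first line uses (5) and the lower bound in (2). The second uses the minimality in (3) and $l_k\le f$. The third uses convexity of $h$ and (1). Substituting the value of $\theta$ gives
$$
\phi_k'(0)\le-Q_k-\frac{e_k^2}{2R}. \tag{6}
$$

If $v^k\ne0$, then $\phi_k'(0)<-\alpha Q_k$, so all small $t>0$ pass the test (4). If $v^k=0$, then $t=1$ passes. Either way the line search terminates, with $\delta_k\ge\alpha t_kQ_k\ge0$. By induction, all iterates lie in $S$. Since $h(x^k)$ is nonincreasing and bounded below, $\delta_k\to0$.

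**The slope at a trial point.** Let $s_k=t_k/\beta$ be the last rejected step size if $t_k<1$, and let $s_k=1$ if $t_k=1$. In both cases $s_k\le\min\{1,t_k/\beta\}$, so
$$
\|s_kv^k\|^2\le s_k\|v^k\|^2\le\frac{2t_kQ_k}{\beta a}\le\frac{2\delta_k}{\alpha\beta a}\to0. \tag{7}
$$
The set $S$ has a compact neighborhood in $\Omega$, on which $\nabla f$ is uniformly continuous. Hence $x^k+s_kv^k\in\Omega$ for all large $k$, and
$$
\epsilon_k=\|\nabla f(x^k+s_kv^k)-\nabla f(x^k)\|\to0 .
$$
For these $k$, convexity of $\phi_k$ gives
$$
\phi_k'(s_k)\ge\frac{\phi_k(s_k)-\phi_k(0)}{s_k}\ge-\alpha Q_k-\delta_k. \tag{8}
$$
Indeed, if $t_k<1$, the quotient exceeds $-\alpha Q_k$ because $s_k$ failed (4). If $t_k=1$, it equals $-\delta_k$.

**Comparing the slopes.** By (5), $\phi_k'(s_k)-\phi_k'(0)\le\epsilon_k\|v^k\|$. Subtracting (6) from (8), and using $(1-\alpha)Q_k\ge c\|v^k\|^2$ with $c=(1-\alpha)a/2$, we obtain
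$$
c\|v^k\|^2+\frac{e_k^2}{2R}\le\delta_k+\epsilon_k\|v^k\|. \tag{9}
$$
Since $\epsilon_k\|v^k\|\le(c/2)\|v^k\|^2+\epsilon_k^2/(2c)$, it follows that
$$
\frac c2\|v^k\|^2+\frac{e_k^2}{2R}\le\delta_k+\frac{\epsilon_k^2}{2c}\to0 .
$$
Thus $v^k\to0$ and $h(x^k)\to h^\star$. The sublevel sets of $h$ are closed, so every cluster point $\bar x$ satisfies $h(\bar x)\le h^\star$. This completes the proof. ∎

### 3.2 Rate of convergence

Although it is not part of the theorem in [1], a rate follows from the same inequality. Suppose $\nabla f$ is $L$-Lipschitz on $\Omega$ and $h(x^0)<\infty$. We claim that, for $k\ge1$,
$$
h(x^k)-h^\star\le\frac{2R\kappa}{k},\qquad \kappa=1+\frac{2L}{\alpha\beta a}.
$$

By §A.1, every trial point lies in $\Omega$, so (9) holds for all $k$. By (7),
$$
\epsilon_k\|v^k\|\le Ls_k\|v^k\|^2\le(\kappa-1)\delta_k,
$$
and so (9) gives $e_k^2\le2R\kappa\delta_k$. As long as $e_{k+1}>0$, we therefore have
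$$
\frac1{e_{k+1}}-\frac1{e_k}=\frac{\delta_k}{e_ke_{k+1}}\ge\frac{\delta_k}{e_k^2}\ge\frac1{2R\kappa}.
$$
Summing proves the claim when $e_k>0$, and it is trivial when $e_k=0$.

### 3.3 An example with no undamped steps

The proof in [1] obtains undamped steps from the condition $\mu_{\max}\tau_{\min}>2L/(1-\alpha)$. For the default values $\mu_{\max}=10^5$, $\tau_{\min}=10^{-3}$, and $\alpha=0.05$, this reads $L<47.5$. The following example shows that an argument based on undamped steps needs some such restriction.

**Problem instance.** Take $n=1$, $f(x)=(L/2)x^2$ with $L>200$ irrational, $g=0$, and $x^0=1$. Let $H_k=0$, let $l_k$ be the tangent at $x^k$, and give the other parameters their default values from [1], which are all rational.

**Results.** We have $\lambda_k\le100$, and
$$
x^{k+1/2}=(1-L/\lambda_k)x^k,\qquad x^{k+1}=(1-t_kL/\lambda_k)x^k .
$$
Since $t_k$ and $\lambda_k$ are rational, no iterate is zero. Since $L/\lambda_k>2$, we have $h(x^{k+1/2})>h(x^k)$, so every step is damped. The results of §3.1 and §3.2 still apply, and give $h(x^k)-h^\star=O(1/k)$.

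## A Appendix

### A.1 Proof that one step repairs an infeasible start

Suppose $\nabla f$ is Lipschitz on $\Omega$. We first show that $g(y)<\infty$ implies $y\in\Omega$.

Let $J$ be the segment from $x^\star$ to $y$. The function $g$ is bounded above on $J$ by convexity, and $f$ is bounded above on $J\cap\Omega$ because its gradient is bounded there. So for large enough $\gamma$,
$$
J\cap\Omega=J\cap\{x\mid h(x)\le\gamma\}.
$$
The left side is open in $J$, the right side is closed, and both contain $x^\star$. As $J$ is connected, $J\subseteq\Omega$.

In particular, every tentative iterate lies in $\Omega$ and has a finite objective value. Now suppose $h(x^0)=\infty$. With the convention $0\cdot\infty=0$, we have $\phi_0(1)=h(x^{1/2})<\infty$, while the right side of (4) is infinite. So $t_0=1$ and $h(x^1)<\infty$. ∎
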